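\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp Dimension-Free Bias Bounds for Adaptive Linear Regression with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive linear regression handles missing features by letting the regression weights be polynomials of order $t$ in the missingness pattern. The generalization bound of Bertsimas, Delarue and Pauphilet for these models has a bias term that grows like $d^{t+1}$ with the number $d$ of features. For features that go missing independently, we replace it by bounds that involve neither $d$ nor the largest eigenvalue of the covariance matrix. They depend on the covariance only through its smallest eigenvalue and its principal submatrices of size at most $t+1$. Matching examples determine the worst-case bias within an absolute constant, for every order, missing rate and sparse condition number. For standardized Gaussian features with smallest eigenvalue $\lambda$, and a class of dependent mechanisms that need not be missing at random, we show that the required order is $\lambda^{-1/2}$ up to logarithmic factors.
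\end{abstract}

\section{Introduction}

When features can be missing at prediction time, the best linear weights change with the set of available features. Fitting one model per missingness pattern may require a sample of exponential size \citep{lemorvan2020a,ayme2022}. \citet{bdp2024} interpolate between one model and $2^d$ models by taking the weights to be polynomials of order $t$ in the pattern. An order-$t$ model is an ordinary linear regression on at most $d^{t+1}$ variables, so the value of this hierarchy depends on how small $t$ can be.

Their main result (theorem 2.1) assumes that the regression function is linear on each pattern and bounded by $L$, and that the noise has variance $\sigma^2$. It bounds the risk of truncated least squares on $n$ samples by
\begin{equation}\label{eq:bdp}
\sigma^2+8\,b_t+c\max\{\sigma^2,L\}\frac{1+\log n}{n}\,N_t ,
\end{equation}
where $N_t$ is the number of coefficients and $b_t$ is the bias of the order-$t$ class. The bias is reported as $O(d)$ for static models, $O(d^2)$ for affine ones, and $O(d^{t+1}/(t+1)^{3(t+1)})$ in general. The factor $8$ and the logarithm can be removed by general results on linear regression \citep{fw2002,mvz2021}. The difficulty lies in the bias: the reported bound is uninformative until $t$ is about $d^{1/3}$, and we will see that it fails for larger $t$.

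Other work controls the bias in particular models. The closest result is that of \citet[proposition 3.1]{lemorvan2020b}. For Gaussian features missing at random (MAR), they approximate the optimal weights by $k$ terms of a Neumann series, with squared error of order $(1-\lambda_{\min}/\lambda_{\max})^{2k}$ in terms of the extreme eigenvalues of the covariance. \citet{hazan2015} use a related expansion for low-rank data. The Neumann bound requires an order proportional to $\lambda_{\max}/\lambda_{\min}$, which standard Chebyshev acceleration reduces to the square root of this ratio. For standardized features, a single common factor already makes $\lambda_{\max}$ proportional to $d$, and even the accelerated bound then calls for an order of about $\sqrt d$. At the bottom of the hierarchy, \citet{ayme2023} obtain a bound free of $\lambda_{\max}$ by relating the static model to ridge regression. Their bound is relative to the complete-data predictor and does not address higher orders.

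In this paper we show that $\lambda_{\max}$ can be removed at every order. For independent missingness, we prove two dimension-free bias bounds, one polynomial and one exponential (Section~\ref{sec:upper}). The exponential one is governed by the effective condition numbers
\[
\kappa_k=1-p+p\,\varphi_k/\lambda_{\min},\qquad k\le t+1,
\]
where $p$ is the missing rate and $\varphi_k$ is the largest eigenvalue of a $k\times k$ principal submatrix of the covariance. Since $\varphi_k\le k$ for standardized features, a fixed accuracy at a fixed $\lambda_{\min}$ is reached at an order independent of $d$. Both bounds are sharp up to absolute constants (Section~\ref{sec:lower}). We then treat Gaussian data under dependent mechanisms, including MAR and self-masking, where $d$ enters the required order only through logarithms (Section~\ref{sec:ext}).

\section{Polynomially Adaptive Linear Regression}

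\subsection{Model setup}

Let $X\in\R^d$ and $Y\in\R$ be square integrable. The pattern $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. We write $B_j=1-M_j$, and $O=(o(X,M),M)$ for the observed features together with the pattern. An adaptive linear model and its risk are
\[
f_w(O)=\sum_{j=1}^d w_j(M)B_jX_j,\qquad R(w)=\E\big(Y-f_w(O)\big)^2 .
\]
The class $\F_t$ consists of the models whose weights are polynomials of degree at most $t$. Only the values of $w_j$ on $\{M_j=0\}$ matter, so we always take $w_j$ to be a function of the other coordinates. Thus $\F_t$ has $N_t=d\sum_{k\le t}\binom{d-1}{k}\le d^{t+1}$ coefficients.

Let $w^\star$ be any minimizer of $R$ over all weight functions, and set
\[
f^\star=f_{w^\star},\qquad R^\star=R(w^\star),\qquad W^2=\E\sum_jB_j\,w_j^\star(M)^2 .
\]
Because $f^\star$ is an orthogonal projection of $Y$, the bias of $\F_t$ is
\[
b_t=\min_{f\in\F_t}\E(f-f^\star)^2=\min_{f_w\in\F_t}R(w)-R^\star .
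\]

We fit $\F_t$ with the estimator of \citet{fw2002}. Given i.i.d.\ samples $(O_i,Y_i)_{i=1}^n$ and a test input $O_0$, let $H$ be the orthogonal projection of $\R^{n+1}$ onto $\{(f(O_i))_{i=0}^n:f\in\F_t\}$, and predict
\[
\hat f_n(O_0)=(1-H_{00})\sum_{i=1}^nH_{0i}Y_i .
\]
Put $V_n=\E\max_{0\le i\le n}\E[Y_i^2\mid O_i]$. Under the assumptions of \eqref{eq:bdp}, $f^\star$ is the regression function, $R^\star=\sigma^2$, $\E f^{\star2}\le L^2$ and $V_n\le\sigma^2+L^2$. We will not need those assumptions.

\subsection{The need for a structural assumption}\label{sec:counter}

Linearity on each pattern does not by itself make the bias small. Take $X$ uniform on $\{-1,1\}^d$, $M$ uniform on $\{0,1\}^d$ and a centered noise $\xi$, all independent. For $1\le s\le d-1$, let
\[
Y=L\,B_1X_1(-1)^{M_2+\dots+M_{s+1}}+\xi .
\]
The assumptions of \eqref{eq:bdp} hold. A parity of $s$ bits is orthogonal to all polynomials of lower degree, so $b_t=L^2/2$ for every $t<s$. With $s=d-1$ and $t=\lfloor\sqrt d\rfloor$, this contradicts the bound $O(d^{t+1}/(t+1)^{3(t+1)})$ as $d\to\infty$, even if its constant grows exponentially in $t$. Any useful bias bound must therefore restrict how the response depends on the pattern.

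\subsection{Dimension-free generalization bounds}\label{sec:upper}

\begin{assumption}\label{ass:indep}
The variables $M_1,\dots,M_d$ and the vector $X$ are mutually independent, and $\Pp(M_j=1)\le p<1$ for all $j$. For some integer $s\ge0$ and each $j$, the function $m\mapsto\E[X_jY\mid M=m]$ agrees on $\{m_j=0\}$ with a polynomial of degree at most $s$.
\end{assumption}

If $M$ is independent of $(X,Y)$, then $s=0$, whatever the relation between $X$ and $Y$. Larger $s$ allows informative missingness. For instance, $Y=g_0(X)+\sum_jM_jg_j(X)+\xi$ has $s=1$, and $s=d-1$ allows any response. Features that are always observed, such as an intercept, are permitted.

Let $\Sigma=\E XX^\top\ne0$, let $\lambda\ge0$ be its smallest eigenvalue, and let
\[
\varphi_k=\max_{1\le|A|\le k}\lambda_{\max}(\Sigma_{AA}).
\]

\begin{theorem}\label{thm:main}
For every distribution of $(X,M,Y)$,
\begin{equation}\label{eq:oracle}
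\E\big(Y-\hat f_n(O)\big)^2\le R^\star+b_t+\frac{2V_nN_t}{n+1}.
\end{equation}
Under Assumption~\ref{ass:indep}, for every $t\ge s$,
\begin{equation}\label{eq:poly}
b_t\le pW^2\Big(\sum_{k=s+1}^{t+1}\varphi_k^{-1/2}\Big)^{-2}.
\end{equation}
If in addition $\lambda>0$, then
\begin{equation}\label{eq:exp}
b_t\le40\,\E f^{\star2}\prod_{k=s+1}^{t+1}\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},
\qquad \kappa_k=1-p+\frac{p\,\varphi_k}{\lambda}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:oracle} is the Forster--Warmuth bound; our contribution is \eqref{eq:poly} and \eqref{eq:exp}. These concern the class $\F_t$, so they apply to truncated least squares as well. They can be inserted in \eqref{eq:bdp}, or in theorem 1 of \citet{mvz2021}. The latter states that if $\E[Y^2\mid O]\le V$, then least squares truncated at $\sqrt V$ has expected risk at most $R^\star+b_t+8VN_t/(n+1)$.

Table~\ref{tab:rates} lists two special cases. Its first row uses $\varphi_k\le k$ and $(1-x)/(1+x)\le e^{-2x}$ for $x\in[0,1]$.

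\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Condition on $\Sigma$ & Bound on $b_t$ & Bound on $b_t/\E f^{\star2}$ when $\lambda>0$\\
\midrule
$\Sigma_{jj}\le1$ for all $j$ & $\dfrac{pW^2}{t+1}$ & $40\exp\Big(-\dfrac{2(t+1)}{\sqrt{1+p(t+1)/\lambda}}\Big)$\\[3ex]
$\varphi_{t+1}\le\varphi$ & $\dfrac{p\varphi W^2}{(t+1)^2}$ & $40\Big(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{t+1}$\\[2ex]
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main} for $s=0$, with $\kappa=1-p+p\varphi/\lambda$.}
\label{tab:rates}
\end{table}

In particular, let $s=0$ and $\Sigma_{jj}\le1$, and put $\ell=\log(40/\epsilon)$ for $\epsilon\in(0,1)$. Then $b_t\le\epsilon\,\E f^{\star2}$ as soon as $t+1\ge\max\{\ell,\,p\ell^2/\lambda\}$. For fixed $\epsilon$ and $\lambda$, one linear regression with polynomially many coefficients therefore competes with the best choice of $2^d$ separate models.

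The reason that only small submatrices matter is the following. Expand the optimal weights in orthogonal polynomials of the pattern. The risk couples only consecutive degrees, and each term that couples degree $k-1$ to degree $k$ is controlled by a linear combination of just $k$ features.

\subsection{Matching lower bounds}\label{sec:lower}

The second row of Table~\ref{tab:rates} cannot be improved. By scaling, it suffices to take $\varphi=1$.

\begin{theorem}\label{thm:lower}
Let $p,\lambda\in(0,1)$ and $t\ge0$, and put $\kappa=1-p+p/\lambda$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is a centered Gaussian pair $(X,Y)$ with $\E Y^2=1$, $\lambda_{\min}(\Sigma)=\lambda$ and $\varphi_{t+1}\le1$ such that, when the $M_j$ are i.i.d.\ Bernoulli$(p)$ and independent of $(X,Y)$,
\[
b_t\ge\rho^{t+1}/3 .
\]
Its dimension is bounded by a polynomial in $t+1$, $1/p$, $1/(1-p)$, $1/\lambda$ and $\rho^{-(t+1)}$. Moreover, for every $p$ and $t$ there is a $\lambda$ for which this pair satisfies $b_t\ge pW^2/(45(t+1)^2)$.
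\end{theorem}

Since $\E f^{\star2}\le\E Y^2$, the worst-case bias over all distributions that satisfy Assumption~\ref{ass:indep} with $s=0$, $\E Y^2\le1$, $\Sigma\succeq\lambda I$ and $\varphi_{t+1}\le1$ lies between $\rho^{t+1}/3$ and $40\rho^{t+1}$.

\section{Extension to Dependent Missingness Mechanisms}\label{sec:ext}

We now let the missingness indicators depend on each other and on the features, including the unobserved ones.

\begin{assumption}\label{ass:dep}
The pair $(X,Y)$ is centered Gaussian, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\lambda I$ for some $\lambda>0$. There are functions $h_m\ge0$ and constants $\tau_j\in(0,\infty]$ and $|\nu_j|\le\nu$ such that
\[
\Pp(M=m\mid X,Y)=h_m\big(o(X,m)\big)\prod_{j:\,m_j=1}\exp\Big(-\frac{(X_j-\nu_j)^2}{2\tau_j}\Big).
\]
Finally, $\Pp(M_j=0\mid M_1,\dots,M_{j-1})\ge q>0$ for all $j$.
\end{assumption}

With all $\tau_j=\infty$, the display describes an arbitrary mechanism that depends only on the observed features. Finite $\tau_j$ covers the Gaussian self-masking model of \citet{lemorvan2020b}, which is not MAR. There, features go missing independently given $X$, with probabilities $K_j\exp(-(X_j-\nu_j)^2/(2\tau_j))$, and one can take $q=1-\max_jK_j$. In this section $\F_t$ includes an adaptive intercept, that is, an extra constant feature that is never missing.

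\begin{theorem}\label{thm:dep}
Under Assumption~\ref{ass:dep}, $f^\star=\E[Y\mid O]$. Let $\epsilon\in(0,1)$ and
\[
\ell=\log\frac{8(2+\nu^2)d^3}{\lambda^2\epsilon},\qquad t\ge1+\frac{\sqrt2\,\ell^{3/2}}{q\sqrt\lambda}.
\]
Then $b_t\le\epsilon\,\E Y^2$, and
\[
\E\big(Y-\hat f_n(O)\big)^2\le R^\star+\Big(\epsilon+\frac{8(d+1)^{t+1}\log(2n+2)}{n+1}\Big)\E Y^2 .
\]
\end{theorem}

For fixed $q,\lambda,\nu$ and $\epsilon$, the sample size and the running time are quasi-polynomial in $d$, and the estimator never models the mechanism.

The order is optimal up to logarithmic factors. Fix $q\in(0,1)$, and let $p=1-q$, $\lambda\le1/2$ and $\epsilon\le1/10$. The examples of Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:dep}. An intercept does not help in them, because $(X,Y)$ is centered and independent of $M$. As $\rho\ge\exp(-2\sqrt{\lambda/(p(1-\lambda))})$, there is an example with $b_t>\epsilon\,\E Y^2$ whenever
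\[
t+1<\frac12\sqrt{\frac{p(1-\lambda)}{\lambda}}\,\log\frac1{3\epsilon},
\]
and its dimension is polynomial in $1/\lambda$ and $1/\epsilon$.

\section{Conclusion}

Under independent missingness, the bias of polynomially adaptive regression is controlled by small submatrices of the covariance, and we have determined its worst case in terms of $\varphi_{t+1}$ up to an absolute constant. Our lower bounds concern this hierarchy. They are not minimax bounds over all estimators, and methods that model $\Sigma$ directly can use fewer parameters. One question remains open. When only $\Sigma_{jj}\le1$ is known, a fixed accuracy is reached at order $O(1/\lambda)$ by Theorem~\ref{thm:main} and at order $O(\lambda^{-1/2}\log^{3/2}(d/\lambda))$ by Theorem~\ref{thm:dep}. We do not know whether $O(\lambda^{-1/2})$ suffices in every dimension under independent missingness.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

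We use the biased Fourier expansion on the cube \citep[chapter 8]{odonnell2014}. Identity \eqref{eq:ims} below is a discrete form of the IMS localization formula \citep{cycon1987}. Lemma~\ref{lem:decay} is in the spirit of the decay estimates of \citet{combes1973} and \citet{demko1984}.

Let $p_j=\Pp(M_j=1)$ and $q_j=1-p_j$. The functions $\chi_A=\prod_{j\in A}(B_j-q_j)/\sqrt{p_jq_j}$, for $A\subseteq\{j:p_j>0\}$, form an orthonormal basis for functions of $M$. We write $\hat g(A)=\E[g\chi_A]$ and call $|A|$ the level. For vector-valued functions of $M$, $\|g\|^2=\E|g|^2$. For a family of weights $w$, let $w^{(k)}$ be its level-$k$ part and put
\[
\|w\|_q^2=\sum_jq_j\E w_j^2=\sum_k\|w^{(k)}\|_q^2 .
\]
Since $w_j$ does not depend on $B_j$, we have $\hat w_j(A)=0$ when $j\in A$, and $\|w^\star\|_q^2=W^2$.

Choose vectors $x_1,\dots,x_d$ with Gram matrix $\Sigma-\lambda I$. By independence of $M$ and $X$,
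\[
Q(w):=\E f_w^2=\Big\|\sum_jB_jw_jx_j\Big\|^2+\lambda\|w\|_q^2 .
\]
We also write $Q(\cdot,\cdot)$ for the associated bilinear form. Split $\sum_jB_jw_j^{(k)}x_j=a_k+c_{k+1}$, where
\begin{equation}\label{eq:ac}
a_k=\sum_jq_jw_j^{(k)}x_j,\qquad c_{k+1}=\sum_j(B_j-q_j)w_j^{(k)}x_j,\qquad c_0=0 .
\end{equation}
Both $a_k$ and $c_k$ lie in level $k$. For $|A|=k$,
\[
\hat c_k(A)=\sum_{j\in A}\sqrt{p_jq_j}\,\hat w_j(A\setminus j)\,x_j
\]
is a combination of $k$ of the vectors $x_j$. Summing its squared norm over $A$ gives
\begin{equation}\label{eq:sparse}
\|c_k\|^2\le p(\varphi_k-\lambda)\|w^{(k-1)}\|_q^2 .
\end{equation}
In the rest of this appendix $w=w^\star$, and
\[
e_k=\lambda\|w^{(k)}\|_q^2,\qquad J_k=-\E\langle a_k,c_k\rangle,\qquad
T_k=\sum_{l>k}\|a_l+c_l\|^2+\sum_{l\ge k}e_l .
\]
All sums are finite, and $0\le T_k\le Q(w)=\E f^{\star2}$.

\begin{lemma}\label{lem:cut}
For $k>s$ we have $J_k=\|a_k\|^2+T_k$ and $0\le J_k\le\|c_k\|^2$. For any numbers $\pi_{s+1},\dots,\pi_{t+1}$ with sum $1$,
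\begin{equation}\label{eq:cut}
b_t\le\sum_{k=s+1}^{t+1}\pi_k^2J_k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ac}, $Q(w^{(k-1)},w^{(k)})=-J_k$, and $Q(w^{(k)},w^{(l)})=0$ when $|k-l|\ge2$. Let $r_j$ be the restriction of $m\mapsto\E[X_jY\mid M=m]$ to $\{m_j=0\}$, viewed as a function of the other coordinates. It has degree at most $s$, so for $k>s$ the normal equations give
\[
Q(w,w^{(k)})=\E[Yf_{w^{(k)}}]=\sum_jq_j\E[r_jw_j^{(k)}]=0 .
\]
That is, $Q(w^{(k)})=J_k+J_{k+1}$. Hence any sequence $\psi$ with $\psi_k=0$ for $k\le s$ satisfies
\begin{equation}\label{eq:ims}
Q\Big(\sum_k\psi_kw^{(k)}\Big)=\sum_{k>s}\big[\psi_k^2(J_k+J_{k+1})-2\psi_{k-1}\psi_kJ_k\big]=\sum_{k>s}(\psi_k-\psi_{k-1})^2J_k .
\end{equation}
Let $\psi$ have increments $\pi_k$ for $s<k\le t+1$ and no others. Then $\psi_k=1$ for $k>t$, so $w-\sum_k\psi_kw^{(k)}$ has degree at most $t$. This proves \eqref{eq:cut}.

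Next, apply \eqref{eq:ims} with $\psi_l=\mathbf 1\{l\ge k\}$. By \eqref{eq:ac} the left side equals $\|a_k\|^2+T_k$, and the right side is $J_k$. Consequently $\|a_k\|^2\le J_k\le\|a_k\|\|c_k\|$, so $\|a_k\|\le\|c_k\|$ and $J_k\le\|c_k\|^2$.
\end{proof}

When $\lambda>0$ and $p(\varphi_k-\lambda)>0$, define $\theta_k>0$ by $\sinh^2\theta_k=\lambda/(p(\varphi_k-\lambda))$. Then $\coth^2\theta_k=\kappa_k$. Together with \eqref{eq:sparse}, this gives
\begin{equation}\label{eq:theta}
e^{-2\theta_k}=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},\qquad e_{k-1}\ge\sinh^2\theta_k\,\|c_k\|^2 .
\end{equation}

\begin{lemma}\label{lem:decay}
If $k>s$ and $\theta_k$ is defined, then $T_k\le e^{-2\theta_k}T_{k-1}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$ and $h=\cosh\theta$. Lemma~\ref{lem:cut} gives $T_k=J_k-\|a_k\|^2$, so by \eqref{eq:theta},
\[
T_{k-1}=T_k+\|a_k+c_k\|^2+e_{k-1}=\|c_k\|^2+e_{k-1}-J_k\ge h^2\|c_k\|^2-J_k .
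\]
Furthermore,
\[
(e^\theta+e^{-\theta})J_k\le2h\|a_k\|\|c_k\|\le e^\theta\|a_k\|^2+e^{-\theta}h^2\|c_k\|^2 .
\]
Rearranging, $e^\theta T_k\le e^{-\theta}(h^2\|c_k\|^2-J_k)\le e^{-\theta}T_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \eqref{eq:poly}, take $\pi_k$ proportional to $\varphi_k^{-1/2}$ in \eqref{eq:cut}. The claim follows from $J_k\le\|c_k\|^2\le p\varphi_k\|w^{(k-1)}\|_q^2$ and $\sum_k\|w^{(k)}\|_q^2=W^2$.

We turn to \eqref{eq:exp}. If $p(\varphi_k-\lambda)=0$ for some $k\in\{s+1,\dots,t+1\}$, then $J_k=0$, and $b_t=0$ by \eqref{eq:cut}. Otherwise let $S=\sum_{k=s+1}^{t+1}\theta_k$. We must show $b_t\le40e^{-2S}\E f^{\star2}$. If $S<1$, this follows from $b_t\le\E f^{\star2}$. If $S\ge1$, let $u\in\{s,\dots,t\}$ be the largest index with $z:=\sum_{k=u+1}^{t+1}\theta_k\ge1$, so that $z<1+\theta_{u+1}$. Put $D=\sum_{k=u+1}^{t+1}\sinh\theta_k$, and take $\pi_k=\sinh\theta_k/D$ for $k>u$ and $\pi_k=0$ otherwise. By \eqref{eq:theta} and the two lemmas,
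\[
b_t\le\frac1{D^2}\sum_{k=u+1}^{t+1}e_{k-1}\le\frac{T_u}{D^2}\le\Big(\frac{e^z}{D}\Big)^2e^{-2S}\,\E f^{\star2}.
\]
If $\theta_{u+1}\le1$, then $z\in[1,2)$ and $e^z/D\le e^z/z\le e^2/2$. If $\theta_{u+1}>1$, then $e^z/D\le e^{1+\theta_{u+1}}/\sinh\theta_{u+1}\le2e/(1-e^{-2})$. Both constants are below $\sqrt{40}$.

For completeness, we recall the leave-one-out proof of \eqref{eq:oracle} \citep{fw2002,mvz2021}. Let $u_i=\sum_{l\ne i}H_{il}Y_l$, with indices in $\{0,\dots,n\}$. Then
\[
\big(Y_i-(1-H_{ii})u_i\big)^2-\big((1-H_{ii})Y_i-u_i\big)^2=\big(1-(1-H_{ii})^2\big)(Y_i^2-u_i^2)\le2H_{ii}Y_i^2 .
\]
Average over $i$ and take expectations. By exchangeability, the first square gives the risk of $\hat f_n$. The second gives the expected minimum of the empirical risk over $\F_t$ on $n+1$ points, which is at most $R^\star+b_t$. Finally, $H$ depends only on the inputs and has trace at most $N_t$, so $\E\sum_iH_{ii}Y_i^2\le N_tV_n$.
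\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The example is built from an incoherent tight frame; see \citet{haikin2017} for the spectra of random subsets of such frames. We need no spectral information, because we construct good weights and a dual certificate level by level.

\begin{lemma}\label{lem:frame}
Let $F>1$, $K\ge1$ and $\delta\in(0,1)$. There exist $d=O((FK/\delta)^3)$ and an orthogonal projection $\Pi$ of $\R^d$ such that, with $y=d^{-1/2}(1,\dots,1)^\top$, we have $\Pi y=0$ and
\[
(1-\delta)I\preceq F\,\Pi_{AA}\preceq F(\Pi+yy^\top)_{AA}\preceq I\qquad\text{whenever }|A|\le K .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto a uniformly random subspace of $y^\perp$ of dimension $D=\lfloor(1-\delta/2)(d-1)/F\rfloor$. Then $\E\Pi=\frac{D}{d-1}(I-yy^\top)$. For fixed $x$ with $|x|\le2$, the variable $|\Pi x|^2$ is distributed as an $O(1)$-Lipschitz function of a uniform unit vector in $y^\perp$. By concentration on the sphere, it deviates from its mean by more than $a$ with probability at most $2e^{-cda^2}$, for an absolute $c>0$. Apply this to all sums and differences of two coordinate vectors. A union bound and polarization give a $\Pi$ for which every entry of $F\Pi-(1-\delta/2)I$ is $O(F\sqrt{\log d/d})$. If $d$ is a large enough multiple of $(FK/\delta)^3$, these entries and those of $Fyy^\top$ are at most $\delta/(4K)$ in absolute value. The claim follows by bounding operator norms by row sums.
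\end{proof}

We now fix the parameters. Let $q=1-p$ and $r=t+1$, and define
\[
\eta=\sinh^2\theta=\frac{\lambda}{p(1-\lambda)},\qquad h=\cosh\theta,\qquad F=1+\frac pq\,h^2,\qquad F_0=\frac pq\,h\sinh\theta ,
\]
with $\theta>0$. Then $\rho=e^{-2\theta}$ and $F_0<F$. Apply Lemma~\ref{lem:frame} with $K=r+\lceil1/\theta\rceil$ and $\delta=p\rho^r/(36r)$. Let $x_1,\dots,x_d$ be the columns of $\Gamma^{1/2}$, where $\Gamma=F\Pi+F_0yy^\top$. Thus
\begin{equation}\label{eq:frame}
\sum_jx_jx_j^\top=\Gamma\preceq FI,\qquad(1-\delta)I\preceq\Gamma_{AA}\preceq I\quad(|A|\le K).
\end{equation}
For independent standard Gaussian vectors $Z,Z'\in\R^d$, set
\[
X_j=\sqrt{1-\lambda}\,\langle x_j,Z\rangle+\sqrt\lambda\,Z'_j,\qquad Y=\langle y,Z\rangle .
\]
Then $\E Y^2=1$ and $\Sigma=(1-\lambda)\Gamma+\lambda I$, so $\varphi_{t+1}\le1$. The projection $N=I-\Pi-yy^\top$ onto $\ker\Gamma$ satisfies $N_{AA}\succeq(1-1/F)I$ for $|A|\le K$. In particular $\Gamma$ is singular, and $\lambda_{\min}(\Sigma)=\lambda$. After absorbing the factor $\sqrt{1-\lambda}$ into the weights, the risk is
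\begin{equation}\label{eq:risk}
\Big\|y-\sum_jB_jw_jx_j\Big\|^2+p\eta\,\|w\|_q^2 .
\end{equation}

Both bounds below use the quadratic form
\[
\mathcal E_l(\gamma)=\sum_{k=1}^l\big(h\gamma_{k-1}^2-2\gamma_{k-1}\gamma_k+h\gamma_k^2\big).
\]
If $\gamma_{k-1}+\gamma_{k+1}=2h\gamma_k$ for $0<k<l$, summation by parts gives $\mathcal E_l(\gamma)=\gamma_0(h\gamma_0-\gamma_1)+\gamma_l(h\gamma_l-\gamma_{l-1})$. Therefore
\begin{equation}\label{eq:energy}
\frac{\mathcal E_l(\gamma)}{\sinh\theta}=
\begin{cases}
\coth(l\theta)&\text{if }\gamma_k=\sinh((l-k)\theta)/\sinh(l\theta),\\
\tanh(l\theta)&\text{if }\gamma_k=\cosh((l-k)\theta)/\cosh(l\theta).
\end{cases}
\end{equation}

\begin{lemma}\label{lem:primal}
$R^\star\le(1+\rho^K)/2$.
\end{lemma}

\begin{proof}
We construct weights $w^{(k)}$ of level $k$, for $0\le k<K$, and define $a_k,c_k$ from them by \eqref{eq:ac}. Start with $w_j^{(0)}=1/(q\sqrt{F_0d})$. Then $a_0=y$ and $p\|w^{(0)}\|_q^2=1/(h\sinh\theta)$.

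Given $w^{(k-1)}$ and $|A|=k$, define $z^A\in\R^A$ by $z_j^A=\sqrt{pq}\,\hat w_j^{(k-1)}(A\setminus j)$. Thus $\hat c_k(A)=\sum_{j\in A}z_j^Ax_j$ and $\sum_{|A|=k}|z^A|^2=p\|w^{(k-1)}\|_q^2$. The vector $v^A=N_{\cdot A}N_{AA}^{-1}z^A$ belongs to $\ker\Gamma$ and agrees with $z^A$ on $A$. Its squared norm is $(z^A)^\top N_{AA}^{-1}z^A\le F|z^A|^2/(F-1)$, so
\[
\sum_{j\notin A}(v_j^A)^2\le\frac{|z^A|^2}{F-1}.
\]
Set $\hat w_j^{(k)}(A)=v_j^A/q$ for $j\notin A$. Since $\sum_jv_j^Ax_j=0$, we get $a_k=-c_k$. Moreover, $\|w^{(k)}\|_q^2\le\frac{p}{q(F-1)}\|w^{(k-1)}\|_q^2=h^{-2}\|w^{(k-1)}\|_q^2$. With \eqref{eq:frame}, this gives
\[
\|c_k\|^2\le p\|w^{(k-1)}\|_q^2\le\frac{h^{-2(k-1)}}{h\sinh\theta}\qquad(1\le k\le K).
\]

Take the weights $\alpha\sum_{k<K}h^k\gamma_kw^{(k)}$, where $\gamma$ is the first sequence in \eqref{eq:energy} with $l=K$. The fitted vector in \eqref{eq:risk} has level-$0$ part $\alpha y$. Since $\gamma_K=0$, its level-$k$ part is $\alpha h^{k-1}(\gamma_{k-1}-h\gamma_k)c_k$ for all $1\le k\le K$. Using $1+\eta=h^2$,
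\[
R^\star\le(1-\alpha)^2+\frac{\alpha^2}{h\sinh\theta}\sum_{k=1}^K\big[(\gamma_{k-1}-h\gamma_k)^2+\eta\gamma_{k-1}^2\big]=(1-\alpha)^2+\alpha^2\coth(K\theta).
\]
The minimum over $\alpha$ is $1/(1+\tanh(K\theta))=(1+\rho^K)/2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Every model in $\F_t$ has risk at least $(1+\rho^r)/2-3r\delta/p$.
\end{lemma}

\begin{proof}
Put $g_\emptyset=y$. For $1\le|A|\le r$, define $g_A$ recursively as the vector in $\operatorname{span}\{x_j:j\in A\}$ such that
\begin{equation}\label{eq:rec}
\langle x_j,g_A\rangle=-\sqrt{q/p}\,\langle x_j,g_{A\setminus j}\rangle\qquad(j\in A).
\end{equation}
It exists because $\Gamma_{AA}$ is invertible. Set
\[
G_k=\sum_{|A|=k}|g_A|^2,\qquad I_k=\sum_{|A|=k}\sum_{j\in A}\langle x_j,g_A\rangle^2,\qquad U_k=\sum_{|A|=k}\sum_{j\notin A}\langle x_j,g_A\rangle^2 .
\]
By \eqref{eq:rec}, $I_{k+1}=(q/p)U_k$. Since $U_0=F_0$, we have $I_1=h\sinh\theta$. For $k\ge1$, \eqref{eq:frame} gives $G_k\le I_k/(1-\delta)$ and $U_k\le FG_k-I_k$. Hence
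\[
I_{k+1}\le\frac{h^2+\delta q/p}{1-\delta}\,I_k\le h^2e^{3\delta/p}I_k .
\]
With $\zeta=3r\delta/p$, we obtain
\begin{equation}\label{eq:growth}
\max\{G_k,I_k\}\le e^{\zeta}h^{2k-1}\sinh\theta\qquad(1\le k\le r).
\end{equation}

For scalars $\beta_0,\dots,\beta_r$, let $g=\sum_{|A|\le r}\beta_{|A|}g_A\chi_A$, and let $u_j$ be the function $\langle x_j,g\rangle$ with $B_j$ set to $1$. At $B_j=1$ we have $\chi_{\{j\}}=\sqrt{p/q}$, so \eqref{eq:rec} yields
\[
\hat u_j(A)=(\beta_{|A|}-\beta_{|A|+1})\langle x_j,g_A\rangle\qquad(j\notin A,\ |A|\le t).
\]
Let $w$ have degree at most $t$. Apply $\|v\|^2\ge2\E\langle g,v\rangle-\|g\|^2$ to the first term of \eqref{eq:risk}, and then minimize over each Fourier coefficient of $w$. The risk is at least
\begin{align*}
2\beta_0-\|g\|^2+q\sum_j\E\big[p\eta\,w_j^2-2u_jw_j\big]
&\ge2\beta_0-\|g\|^2-\frac{q}{p\eta}\sum_{k=1}^r(\beta_{k-1}-\beta_k)^2U_{k-1}\\
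&=2\beta_0-\beta_0^2-\sum_{k=1}^r\Big[\beta_k^2G_k+\frac{(\beta_{k-1}-\beta_k)^2}{\eta}I_k\Big].
\end{align*}
Choose $\beta_k=\beta h^{-k}\gamma_k$, where $\gamma$ is the second sequence in \eqref{eq:energy} with $l=r$. By \eqref{eq:growth}, the last sum is at most
\[
e^\zeta\beta^2\,\frac{\sinh\theta}{h\eta}\sum_{k=1}^r\big[\eta\gamma_k^2+(h\gamma_{k-1}-\gamma_k)^2\big]=e^\zeta\beta^2\tanh(r\theta).
\]
Maximizing over $\beta$ shows that the risk is at least
\[
\frac1{1+e^\zeta\tanh(r\theta)}\ge e^{-\zeta}\,\frac{1+\rho^r}2\ge\frac{1+\rho^r}2-\zeta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Our parameters satisfy $\rho^K\le e^{-2}\rho^r\le\rho^r/6$ and $3r\delta/p=\rho^r/12$. Lemmas~\ref{lem:primal} and~\ref{lem:dual} give
\[
b_t\ge\rho^r\Big(\frac12-\frac1{12}-\frac1{12}\Big)=\frac{\rho^r}3 .
\]
The bound on the dimension follows from Lemma~\ref{lem:frame}, since $F\le1+1/(q\rho)$ and $1/\theta=O(\lambda^{-1/2})$.

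For the last claim, choose $\lambda$ so that $\theta=1/r$. Then $\lambda=p\eta/(1+p\eta)\ge p\tanh^2(1/r)\ge p/(2r^2)$. In the original scaling of the weights, $\lambda W^2\le\E f^{\star2}\le1$. Hence $pW^2/r^2\le2$, while $b_t\ge e^{-2}/3>2/45$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dep}}

We apply Chebyshev approximation after preconditioning by a matrix that does not depend on the pattern. Deterministic preconditioners for random linear systems are familiar from stochastic Galerkin methods \citep{powell2009}, and the sampling estimate is of the kind used for ridge regression by \citet{alaoui2015}.

Let $U=(\Sigma-\lambda I)^{1/2}$. Its columns $u_j$ satisfy $|u_j|\le1$. Let $\Theta=\Theta(m)$ be diagonal, with entry $1$ if $m_j=0$ and $\lambda/(\lambda+\tau_j)$ if $m_j=1$. Define
\[
\mu=\frac{16\ell}q,\qquad G=U\Theta U,\qquad C=U^2+\mu I,\qquad Z=C^{-1/2}(G+\lambda I)C^{-1/2}.
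\]
The matrix $Z$ is affine in $m$, and $0\prec Z\preceq I$ because $\lambda\le1\le\mu$. Let $\tilde X$ be $X$ with each missing entry $X_j$ replaced by $\nu_j$, and let $c=\E[XY]$. The first lemma restates, in a common form, the Bayes predictors computed by \citet[propositions 2.1 and 2.2]{lemorvan2020b}.

\begin{lemma}\label{lem:bayes}
$\E[Y\mid O]=\langle v(M),\tilde X\rangle$, where $v=\lambda^{-1}\big(\Theta-\Theta U(G+\lambda I)^{-1}U\Theta\big)c$.
\end{lemma}

\begin{proof}
Suppose first that all $\tau_j$ are finite. The factor $h_m$ cancels in Bayes' formula. Conditioning on $O$ is therefore the same as conditioning on the observed features and on $X_j+\xi_j=\nu_j$ for each missing $j$, with independent $\xi_j\sim\mathcal N(0,\tau_j)$. Gaussian regression gives $v=(\Sigma+\operatorname{diag}(m_j\tau_j))^{-1}c=(U^2+\lambda\Theta^{-1})^{-1}c$, and the Woodbury identity gives the stated form. Infinite values of $\tau_j$ follow by dominated convergence in Bayes' formula.
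\end{proof}

\begin{lemma}\label{lem:chernoff}
With $\gamma=q\lambda/(2\mu)$, we have $\Pp(\lambda_{\min}(Z)<\gamma)\le de^{-2\ell}$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep[theorem 1.1 and remark 5.3]{tropp2012}: if $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, and $\E S\succeq qI$, then $\Pp(\lambda_{\min}(S)\le q/2)\le de^{-q/(8a)}$.

Generating the $B_j$ in order from independent uniform variables couples them with i.i.d.\ Bernoulli$(q)$ variables $B'_j\le B_j$. Then $G\succeq G':=\sum_jB'_ju_ju_j^\top$. The matrix $S=C^{-1/2}(G'+\mu I)C^{-1/2}$ is the sum of the matrices $B'_jC^{-1/2}u_ju_j^\top C^{-1/2}$ and of $\lceil\mu\rceil$ copies of $\mu C^{-1}/\lceil\mu\rceil$. Each summand has norm at most $1/\mu$, and $\E S\succeq qI$. So $S\succeq(q/2)I$ except with probability at most $de^{-q\mu/8}=de^{-2\ell}$. Finally, $Z\succeq(\lambda/\mu)S$.
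\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
By Lemma~\ref{lem:bayes}, the regression function is a fully adaptive linear model with intercept, so it equals $f^\star$.

Let $r=t-1$. The Chebyshev polynomial of degree $r$, rescaled to $[\gamma,1]$ and normalized at $0$, is a polynomial $\pi$ with $\pi(0)=1$, $|\pi|\le1$ on $[0,1]$, and $|\pi|\le2e^{-2r\sqrt\gamma}$ on $[\gamma,1]$. Put
\[
P=C^{-1/2}\big(I-\pi(Z)\big)Z^{-1}C^{-1/2},\qquad\bar v=\lambda^{-1}\big(\Theta-\Theta UPU\Theta\big)c .
\]
The entries of $P$ are polynomials of degree at most $r-1$ in $m$. Hence $\bar v_j$ is $\Theta_{jj}$ times a polynomial of degree at most $r$. Both $\Theta_{jj}$ and $m_j\Theta_{jj}$ are affine in $m_j\in\{0,1\}$. So the weights $\bar v_j$ and the intercept $\sum_jm_j\nu_j\bar v_j$ have degree at most $t$, and $\langle\bar v,\tilde X\rangle\in\F_t$.

With $D=Z^{-1/2}C^{-1/2}U\Theta$, we have $\bar v-v=\lambda^{-1}D^\top\pi(Z)Dc$. Moreover $DD^\top\preceq I$, since $U\Theta^2U\preceq G+\lambda I$. As $|c|^2\le d\,\E Y^2$,
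\[
|\bar v-v|^2\le\lambda^{-2}d\,\|\pi(Z)\|_{\mathrm{op}}^2\,\E Y^2 .
\]
Also $|\tilde X|^2\le|X|^2+d\nu^2$, so $(\E|\tilde X|^4)^{1/2}\le(2+\nu^2)d$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:chernoff} now give
\[
b_t\le\frac{(2+\nu^2)d^2}{\lambda^2}\big(\E\|\pi(Z)\|_{\mathrm{op}}^4\big)^{1/2}\,\E Y^2
\le\frac{(2+\nu^2)d^2}{\lambda^2}\big(4e^{-4r\sqrt\gamma}+\sqrt d\,e^{-\ell}\big)\E Y^2 .
\]
The condition on $t$ gives $4r\sqrt\gamma=rq\sqrt{\lambda/(2\ell)}\ge\ell$. The last bracket is thus at most $5de^{-\ell}$, and $b_t\le\epsilon\,\E Y^2$ by the definition of $\ell$.

It remains to apply \eqref{eq:oracle}, with $N_t\le(d+1)^{t+1}$. We may assume $\E Y^2>0$. Since $\E\exp(Y^2/(4\E Y^2))=\sqrt2$, Jensen's inequality gives $V_n\le\E\max_iY_i^2\le4\log(2n+2)\,\E Y^2$.
\end{proof}

\end{document}
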